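# DIFFERENTIABILITY ALONG OPTIMAL TRAJECTORIES AND EXCEPTIONAL VALUES IN THE MAYER PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the value function V of a Mayer problem in ℝⁿ whose velocity sets are convex bodies with C¹ boundary. When the Hamiltonian is C^{1,1} for p ≠ 0 and the final cost g is lower semicontinuous, we prove that V is strictly differentiable at the interior points of an optimal trajectory under two conditions: no optimal trajectory with the same initial point ends at a local minimum of g, and the subgradients of g at the final point satisfy a restriction along one half-line. This contains a theorem of Sinestrari. We then drop both conditions and estimate the set of optimal costs for which the conclusion fails. If g is locally a difference of convex functions and n ≥ 2, this set has zero (n−1)/2-dimensional Hausdorff measure, and it is at most countable after almost every linear perturbation of g. If g is semiconcave with a linear modulus, the Hausdorff estimate needs no differentiability of the Hamiltonian. Examples show that the exponent is sharp for n = 2, 3, that the set can contain an interval for n ≥ 4, and that the smoothness of the velocity sets cannot be omitted.

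## 1. Introduction

This paper concerns the Mayer problem

$$(\mathbf M)\qquad \text{minimize } g(y(T))\quad\text{subject to}\quad y'(s)=f(y(s),u(s)),\quad u(s)\in U,\quad y(t)=x\in\mathbb R^n .$$

Its optimal cost V(t,x) is a generalized solution of

$$-\partial_tV+H(x,\nabla V)=0,\qquad V(T,\cdot)=g,\qquad\text{where } H(x,p)=\max_{u\in U}\,-p\cdot f(x,u).$$

We ask whether V is differentiable at (s,y(s)) when y is optimal and t < s < T. In the calculus of variations this follows from the strict convexity of the Hamiltonian. Here H(x,·) is linear on every half-line issuing from the origin. Convexity can therefore determine the direction of a generalized gradient of V, but not its length.

For convex sets f(x,U) with smooth boundary, Cannarsa and Tessitore [9] showed that the superdifferential of V at such points is at most one-dimensional. Sinestrari [19, Th. 3.5] obtained differentiability for these systems under four hypotheses:

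- H is of class C^{1,1} for p ≠ 0;
- g is semiconcave;
- g is differentiable at y(T);
- 0 is not a reachable gradient of V at (t,x).

He showed by examples that neither of the last two can simply be deleted. He also proved that the boundary of f(x,U) need not be smooth when f is independent of x. Later, Cannarsa, Frankowska and Scarinci [6] proved that subdifferentiability of V at the initial point propagates forward, and deduced first and second order regularity along the trajectory. These results do not apply when the initial point is a singular point of a semiconcave V, which is the main case of interest here. For exit time problems, see [7].

We improve Sinestrari's theorem in two ways. The first concerns a single trajectory (Th. 3.5). The final cost is only lower semicontinuous and may take the value +∞, so that end-point constraints are allowed. Its differentiability is replaced by a condition on the subgradients lying on one half-line. The hypothesis on reachable gradients is replaced by the weaker requirement that no optimal trajectory for (t,x) ends at a local minimum of g. This requirement holds automatically unless V(t,x) belongs to a countable set. A local version (Th. 3.3) also applies to some systems with fewer controls than states.

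The second improvement makes no assumption on the trajectory. Call c an *exceptional value* if V fails to be strictly differentiable at an interior point of some optimal trajectory of cost c. Suppose that n ≥ 2, that f(x,U) is convex with C¹ boundary, and that g is semiconcave with a linear modulus. We prove that the set E of exceptional values satisfies

$$\mathcal H^{(n-1)/2}(E)=0$$

(Th. 4.5). Thus, for such costs and n = 2, 3, the other three hypotheses in the list can be removed together, for all optimal trajectories of almost every cost. If H is C^{1,1} for p ≠ 0, the estimate also holds for differences of convex functions and, under an interior sphere condition on f(x,U), for all semiconcave costs. With the same assumption on H, Theorem 4.6 gives three classes of costs for which E is at most countable in every dimension.

Example 4.7 shows that the exponent is sharp for n = 2, 3, and that E may contain an interval for n ≥ 4. The same threshold occurs for critical values of distance functions, and our estimates use ideas from that subject, in particular from Fu [13] and Rataj and Zajíček [17]. Example 3.9 shows that smoothness of the boundary cannot be omitted when f depends on x, either from our results or from [19, Th. 3.5]. Section 5 contains an application to optimality conditions.

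## 2. Preliminaries

Let U ⊂ ℝᵐ be compact, let f: ℝⁿ×U → ℝⁿ be continuous, and put F(x) = f(x,U). The following assumption is always in force.

**(A1)** The map f is Lipschitz in x, uniformly in u. The derivative $f_x$ exists, is continuous, and is locally Lipschitz in x, uniformly in u. The sets F(x) are convex, and g: ℝⁿ → ℝ∪{+∞} is lower semicontinuous.

The next ones are used only when mentioned.

**(A2)** $H\in C^{1,1}_{loc}(\mathbb R^n\times(\mathbb R^n\setminus\{0\}))$.

**(A3)** Each F(x) has nonempty interior and, if n > 1, a C¹ boundary.

**(A4)** For every bounded Ω ⊂ ℝⁿ there is R > 0 such that each F(x), x ∈ Ω, is a union of closed balls of radius R.

We write $\mathcal A(t,x)$ for the set of points reached at time T by trajectories with y(t) = x, so that $V(t,x)=\min_{\mathcal A(t,x)}g$. A trajectory is *optimal* if its cost is finite and equals this minimum. We use the following standard consequences of (A1). Trajectories with initial data in a compact set form a compact family, and V is lower semicontinuous. Moreover, V is nondecreasing along trajectories and constant along optimal ones.

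Let v be lower semicontinuous and finite at z. We denote its Fréchet sub- and superdifferential by $D^-v(z)$ and $D^+v(z)$. Consider sequences with $z_k\to z$, $v(z_k)\to v(z)$ and $q_k\in D^-v(z_k)$. The limits of $q_k$ form the *limiting subdifferential* ∂v(z). The limits of $\mu_kq_k$ with $\mu_k\downarrow0$ form the *horizon subdifferential* $\partial^\infty v(z)$.

If v is locally Lipschitz, $D^*v(z)$ is the set of *reachable gradients*, that is, limits of gradients at points tending to z. Clarke's gradient is $\partial_Cv=\operatorname{co}D^*v=\operatorname{co}\partial v$. We call v *strictly differentiable* at z if
$$v(z')-v(z'')=Dv(z)\cdot(z'-z'')+o(|z'-z''|)\qquad\text{as } z',z''\to z .$$

Semiconcavity is meant locally and with an arbitrary modulus, as in [19]. The modulus is *linear* if v is locally the sum of a concave and a quadratic function. We call v *DC* if it is locally a difference of finite convex functions.

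**Proposition 2.1.** *Let v be lower semicontinuous and finite at z.*

(i) *The sets ∂v(z) and $\partial^\infty v(z)$ do not change if one allows $q_k\in\partial v(z_k)$ in their definition.*

(ii) *The function v is Lipschitz near z if and only if $\partial^\infty v(z)$ has no nonzero element. In this case, v is strictly differentiable at z if and only if ∂v(z) has at most one element.*

(iii) *If v is semiconcave, then it is locally Lipschitz, $D^+v=\partial_Cv$, and*
$$v(z+w)=v(z)+\min_{p\in D^+v(z)}p\cdot w+o(|w|).\tag{2.1}$$
*Both differentiability and strict differentiability at z are then equivalent to $D^+v(z)$ being a singleton.*

See [18, 8.7, 9.13, 9.18] and [8, Chs. 2, 3].

We need a notion of dual arc that is stable under limits. Set
$$\Gamma(x,p)=\operatorname{co}\{(f(x,u),-f_x^T(x,u)p):\ u\in U,\ -p\cdot f(x,u)=H(x,p)\}.$$

**Definition 2.2.** A *dual arc* of a trajectory y on an interval is an absolutely continuous function p such that (y′,p′) ∈ Γ(y,p) a.e. on that interval.

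The adjoint arcs of Pontryagin's principle are dual arcs, and nonnegative multiples of dual arcs are dual arcs. Since |p′| ≤ C|p|, a dual arc vanishes everywhere or nowhere. For a.e. s, the vector −p(s) belongs to the normal cone to F(y(s)) at y′(s). The map Γ is upper semicontinuous with compact convex values, so the inclusion in Definition 2.2 passes to uniform limits. Finally,
$$\Gamma(x,p)=\{(-H_p(x,p),H_x(x,p))\}\quad\text{wherever } H \text{ is differentiable},\tag{2.2}$$
because −p·f(x,u) touches H from below for each maximizing u.

**Theorem 2.3** (maximum principle). *Let y be a trajectory on [t,T], with t < T and y(t) = x.*

(i) *If y(T) lies on the boundary of $\mathcal A(t,x)$, then y has a nonzero dual arc.*

(ii) *If y is optimal and q is a Fréchet subgradient of V(t,·) at x, then y has a dual arc with p(t) = q and p(T) ∈ ∂g(y(T)).*

*Proof.* Part (i) is classical [10, Sect. 5.1]. For (ii), choose φ ∈ C¹ with Dφ(x) = q such that V(t,·) − φ has a local minimum at x. Add a scalar state w with w′ = 0. Then (y, g(y(T))) locally minimizes w(T) − φ(z(t)) among trajectories (z,w) with free initial point and with final point in the epigraph of g.

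By [20, Th. 6.2.1], there are λ ≥ 0 and a dual arc p, not both zero, such that p(t) = λq and (p(T),−λ) is a limiting normal to the epigraph. If λ = 0, then p ≡ 0, which is excluded. So we may take λ = 1, and then p(T) ∈ ∂g(y(T)). □

The next statement collects known facts. We write $\nabla^+V(s,x)$ for the superdifferential of V(s,·) at x.

**Theorem 2.4.** *Let g be semiconcave. Then V is semiconcave, and V(s,·) has a linear modulus if g does. If y is optimal on [t,T] and t < r < s ≤ T, then:*

(i) *V is differentiable at (r,y(r)) if and only if $\nabla^+V(r,y(r))$ is a singleton;*

(ii) *$\nabla^+V(r,y(r))$ is contained in a normal cone to −F(y(r));*

(iii) *some linear isomorphism of ℝⁿ maps $\nabla^+V(s,y(s))$ into $\nabla^+V(r,y(r))$.*

For semiconcavity see [4] and [8, Sect. 7.2]. Properties (i) and (ii) follow from (2.2), Theorem 2.5 and Lemma 3.3 of [19]. Property (iii) is [19, Th. 2.6] with final time s and final cost V(s,·); the isomorphism is the flow of the adjoint equation. None of these facts requires (A2).

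## 3. Regularity along optimal trajectories

We first prove two lemmas. The second follows a standard scheme of sensitivity analysis; compare [11].

**Lemma 3.1.** *Let p and $\tilde p$ be nonzero dual arcs of y and $\tilde y$ on [a,b], and let H be C^{1,1} near the curve (y,p). If $\tilde y=y$ and $\tilde p=\lambda p$ at one time, with λ > 0, then these equalities hold on [a,b].*

*Proof.* The set of times at which $(\tilde y,\tilde p/\lambda)=(y,p)$ is closed and nonempty. Near any such time, by (2.2), both pairs solve
$$y'=-H_p(y,p),\qquad p'=H_x(y,p).\tag{3.1}$$
The right-hand side is Lipschitz there, so the set is also open. □

**Lemma 3.2.** *Let 0 < s < T and V(s,x) < ∞. If (θ,q) ∈ ∂V(s,x), then θ = H(x,q), and some optimal trajectory y for (s,x) has a dual arc with*
$$p(s)=q,\qquad p(T)\in\partial g(y(T)).$$
*The same holds with ∂ replaced by $\partial^\infty$ in both places.*

*Proof.* Suppose first that $(\theta,q)\in D^-V(s,x)$. Along an optimal trajectory y,
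$$0=V(s+h,y(s+h))-V(s,x)\ge h(\theta-H(x,q))+o(h).$$
Along a trajectory z that reaches x at time s with a constant control u,
$$0\ge V(s-h,z(s-h))-V(s,x)\ge-h(\theta+q\cdot f(x,u))+o(h).$$
Letting h ↓ 0 and maximizing over u gives θ = H(x,q).

In general, $(\theta,q)=\lim\mu_k(\theta_k,q_k)$, where
$$(\theta_k,q_k)\in D^-V(s_k,x_k),\qquad (s_k,x_k)\to(s,x),\qquad V(s_k,x_k)\to V(s,x).$$
Here $\mu_k=1$ in the case of ∂, and $\mu_k\downarrow0$ in the case of $\partial^\infty$. By homogeneity and continuity of H, we get θ = H(x,q).

Let $y_k$ be optimal for $(s_k,x_k)$, and let $p_k$ be the dual arc given by Theorem 2.3(ii) for $q_k$. Extend both by constants to the left of $s_k$. The pairs $(y_k,\mu_kp_k)$ are uniformly bounded and uniformly Lipschitz. A subsequence therefore converges uniformly to a trajectory y from (s,x) and a dual arc p with p(s) = q. We have
$$V(s,x)\le g(y(T))\le\lim g(y_k(T))=V(s,x).$$
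So y is optimal and $g(y_k(T))\to g(y(T))$. Proposition 2.1(i) now gives the condition on p(T). □

The following result makes assumptions on H only along the given trajectory. Its first step is the familiar argument that an extremal with a unique multiplier cannot branch; see [16] for the sub-Riemannian case.

**Theorem 3.3.** *Let y be optimal for (t,x), let p be a nonzero dual arc of y, and let t < s < T. Assume that:*

(a) *no optimal trajectory for (s,y(s)) ends at a local minimum point of g;*

(b) *H is C^{1,1} near the curve (y,p), and every dual arc of y on [t,s], or on [s,T], is a nonnegative multiple of p;*

(c) *$p(T)\notin\partial^\infty g(y(T))$, and λp(T) ∈ ∂g(y(T)) for at most one λ ≥ 0.*

*Then y is the only optimal trajectory for (s,y(s)). Moreover, a number λ as in (c) exists, and V is strictly differentiable at (s,y(s)), with*
$$DV(s,y(s))=\lambda\,\big(H(y(s),p(s)),\,p(s)\big).\tag{3.2}$$

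*Proof.* Take an optimal trajectory for (s,y(s)), and extend it to a trajectory $\tilde y$ on [t,T] by following y on [t,s]. Then $\tilde y(T)$ minimizes g on $\mathcal A(t,x)$. By (a), it is not an interior point of this set. Theorem 2.3(i) gives a nonzero dual arc of $\tilde y$ on [t,T]. By (b), this arc is a positive multiple of p on [t,s]. Lemma 3.1 yields $\tilde y=y$.

Now apply Lemma 3.2 at (s,y(s)). The trajectory it provides must be y, and the dual arc must be λp for some λ ≥ 0. So every element of ∂V(s,y(s)) equals the right-hand side of (3.2) for some λ with λp(T) ∈ ∂g(y(T)). The same holds for the horizon subdifferentials, which are cones.

By (c), $\partial^\infty V(s,y(s))$ has no nonzero element and ∂V(s,y(s)) has at most one element. Proposition 2.1(ii) gives strict differentiability. Since DV(s,y(s)) ∈ ∂V(s,y(s)), the number λ exists and (3.2) holds. □

**Lemma 3.4.** *Under (A2) and (A3), condition (b) holds for every trajectory y, every nonzero dual arc p and every s ∈ ]t,T[.*

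*Proof.* Let $\tilde p$ be a nonzero dual arc of y on a nondegenerate subinterval. For a.e. r in it, both −p(r) and $-\tilde p(r)$ are outer normals to F(y(r)) at y′(r). By (A3) they are positively proportional. Apply Lemma 3.1. □

**Theorem 3.5.** *Assume (A1)–(A3). Let y be optimal for (t,x), with t < T, and suppose that no optimal trajectory for (t,x) ends at a local minimum point of g. Then y is C¹, and y′(T) lies on the boundary of F(y(T)). Let ν be the inner unit normal there, and suppose that*
$$\nu\notin\partial^\infty g(y(T)),\qquad \lambda\nu\in\partial g(y(T))\ \text{ for at most one }\lambda\ge0.\tag{3.3}$$
*Then y has exactly one dual arc $p_y$ with $p_y(T)\in\partial g(y(T))$. For every s ∈ ]t,T[, the function V is strictly differentiable at (s,y(s)), with gradient $(H(y(s),p_y(s)),p_y(s))$.*

*Proof.* The point y(T) minimizes g on $\mathcal A(t,x)$ and is not a local minimum point, so it lies on the boundary of that set. Hence y has a nonzero dual arc p. By (A2), the pair (y,p) is a C¹ solution of (3.1). It follows that y′(T) is a boundary point of F(y(T)) and that p(T) is a positive multiple of ν.

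We check the hypotheses of Theorem 3.3. Condition (a) holds because every optimal trajectory for (s,y(s)) extends to one for (t,x). Condition (b) is Lemma 3.4, and (c) is (3.3). The arc $p_y$ is λp. □

**Remark 3.6.** Theorem 3.5 contains [19, Th. 3.5]. Indeed, let g be semiconcave. If g is differentiable at y(T), then (3.3) holds by Proposition 2.1.

Next, suppose that an optimal trajectory $\tilde y$ for (t,x) ends at a local minimum point. Then $D^+g(\tilde y(T))=\{0\}$ by (2.1). By Theorem 2.4(iii) and [19, (2.2), (3.2)], we get $0\in D^+V(s,\tilde y(s))$ for t < s < T. By [19, Lem. 3.4], this forces $0\in D^*V(t,x)$. So our hypothesis on local minima follows from $0\notin D^*V(t,x)$. It is strictly weaker, as the case y′ ∈ [−1,1], g(z) = z³ shows.

For semiconcave g, condition (3.3) is also necessary for the conclusion. If V is differentiable at one interior point of y, then g is differentiable at y(T), by Theorem 2.4(iii).

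**Example 3.7.** Here are two situations outside the scope of [19].

(i) *End-point constraints.* Let g equal a C¹ function g₀ on a closed C¹ submanifold, and +∞ elsewhere. If N is the normal space at y(T), then ∂g(y(T)) = Dg₀(y(T)) + N and $\partial^\infty g(y(T))=N$. So (3.3) reduces to ν ∉ N.

(ii) *The Heisenberg system.* Let f(x,u) = (u₁, u₂, x₁u₂ − x₂u₁) with |u| ≤ 1. Both (A2) and (A3) fail. We have H = |h|, where h = (p₁ − x₂p₃, p₂ + x₁p₃). Solutions of the adjoint equation satisfy
$$p_3'=0,\qquad h'=2p_3(-u_2,u_1).$$
So a nonzero solution can have h ≡ 0 on an interval only if u = 0 there. Dual arcs also satisfy h = −|h|u, which makes |h| constant.

Let y be optimal for (t,x), and suppose that no optimal trajectory for (t,x) ends at a local minimum point. Then y ends on the boundary of $\mathcal A(t,x)$ and has a nonzero dual arc p. It is not constant, because x is interior to $\mathcal A(t,x)$ by the Chow–Rashevskii theorem. Hence |h| > 0, |u| = 1 a.e., and H is smooth near (y,p).

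If $\tilde p$ is a dual arc on a subinterval, then $\tilde p-(|\tilde h|/|h|)p$ solves the adjoint equation with vanishing h, and so is zero. Thus (a) and (b) of Theorem 3.3 hold. In particular, V is strictly differentiable at the interior points of y whenever g is strictly differentiable at y(T).

The next two examples concern the role of the hypotheses.

**Example 3.8.** Without semiconcavity, differentiability of g at y(T) cannot replace (3.3). Take y′ = u with |u| ≤ 1 in ℝ², let T = 2, and set
$$g(z)=z_2-\min\{(z_1^2/4-z_2)^+,\ z_1^2\}.$$
This function is differentiable at 0 and has no local minima. It equals z₂ on the disc with centre (0,2) and radius 2. So y(s) = (0, 2−s) is optimal on [0,2], and V(1,(0,1+h)) = h for small h > 0.

Testing with the point $(\sqrt{h/2},\,1-h-\sqrt{1-h/2})$ gives V(1,(0,1−h)) ≤ −5h/4 + o(h). Hence V is not differentiable at (1,y(1)).

**Example 3.9.** Assumption (A3) cannot be omitted. Let L ⊂ ℝ² be the intersection of the closed discs of radius √2 centred at ±e₂. Its support function σ satisfies
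$$D\sigma(q)=\pm e_1\ \text{ if } |q_2|\le\pm q_1,\qquad D\sigma(q)=\sqrt2\,\frac q{|q|}-\operatorname{sgn}(q_2)e_2\ \text{ if }|q_2|\ge|q_1|,$$
for q ≠ 0. So σ is locally C^{1,1} away from 0. Let a be smooth and Lipschitz, with a = 0 on ]−∞,0] and a′ > 0 on ]0,∞[. Set
$$f(x,(v,w))=v+a(x_1)w,\quad v\in L,\ |w|\le1,\qquad g(z)=-z_1-|z_2|.$$
Then H(x,p) = σ(−p) + a(x₁)|p|, and (A1) and (A2) hold. The cost is concave and $D^+g$ never contains 0. So $D^*V$ never contains 0 [19, Cor. 4.4].

Fix 0 < h < T, and let y be optimal for (0,(−h,0)). By symmetry we may assume y₂(T) ≥ 0. Then $(-1,-1)\in D^+g(y(T))$. By [19, Th. 2.6], y has a dual arc with p(T) = (−1,−1) and $p(s)\in\nabla^+V(s,y(s))$ for all s.

From (3.1) we get p₂ ≡ −1 and p₁′ ≥ 0, so p₁ ≤ −1. Consequently
$$y'=e_1-a(y_1)\,p/|p|.$$
Thus y(s) = (s−h, 0) for s ≤ h, while y₂(T) > 0. In particular g is differentiable at y(T), and all hypotheses of [19, Th. 3.5] other than (A3) hold.

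However, V is even in x₂. For s ≤ h, the set $\nabla^+V(s,y(s))$ therefore contains both (p₁(s),−1) and (p₁(s),1). So V is not differentiable at (s,y(s)).

The cost of y is V(h,0). It is negative, continuous in h, and tends to 0 as h → T. So the costs of these singular trajectories fill an interval.

## 4. Exceptional values

From now on g is locally Lipschitz. Let E be the set of numbers g(y(T)), where y: [t,T] → ℝⁿ is optimal and V is not strictly differentiable at (s,y(s)) for some s ∈ ]t,T[.

Let M(g) be the set of values of g at its local minimum points. It is at most countable, since each such value is the minimum of g on a ball with rational centre and radius. For a locally Lipschitz function v, define
$$Z(v)=\{z:\ a\nu,\ b\nu\in\partial_Cv(z)\ \text{ for some unit vector }\nu\text{ and some }0\le a<b\}.$$

Under (A2) and (A3), Theorem 3.5 shows that each c ∈ E∖M(g) is the cost of an optimal trajectory that has a nonzero dual arc and ends in Z(g). In particular,
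$$E\subset M(g)\cup g(Z(g)).\tag{4.1}$$

Points of Z(g) need not be critical, even in Clarke's sense. They nevertheless satisfy estimates of Sard type. We start with a known density argument; compare [2].

**Lemma 4.1.** *Let $A\subset\mathbb R^d$, d ≥ 1, and let φ: A → ℝ satisfy |φ(a) − φ(b)| ≤ C|a−b|² for all a, b ∈ A. Then $\mathcal H^{d/2}(\varphi(A))=0$.*

*Proof.* Extending φ by continuity and splitting the domain, we may assume A compact. Suppose that on a set S ⊂ A the inequality holds with constant η for all pairs closer than some fixed distance. Covering S by small cubes gives
$$\mathcal H^{d/2}(\varphi(S))\le c_d\,\eta^{d/2}\mathcal L^d(S).\tag{4.2}$$
In particular, Lebesgue null subsets of A can be discarded.

Fix an integer k ≥ 1 and a density point a of A. If b ∈ A is close enough to a, each point a + j(b−a)/k, 0 < j < k, lies within |b−a|/k of A. So a and b are joined in A by k steps of length at most 3|b−a|/k. Hence
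$$|\varphi(b)-\varphi(a)|\le 9Ck^{-1}|b-a|^2 .$$

Let $A_l$ be the set of a ∈ A for which this holds for all b ∈ A with |b−a| < 1/l. These compact sets increase with l and cover almost all of A. By (4.2),
$$\mathcal H^{d/2}(\varphi(A))\le c_d(9C/k)^{d/2}\mathcal L^d(A).$$
Let k → ∞. □

Part (i) of the next lemma is a variant of [17, Prop. 3.3], which concerns critical values. We give a direct proof using Minty's parametrization of a subdifferential.

**Lemma 4.2.** (i) *If n ≥ 2 and v is DC on ℝⁿ, then $\mathcal H^{(n-1)/2}(v(Z(v)))=0$.*

(ii) *If v is semiconcave on ℝ², then v(Z(v)) is Lebesgue null.*

*Proof.* (i) The claim is local, so we may assume v = v₁ − v₂ with v₁, v₂ convex on ℝⁿ. Put G = v₁ + v₂ + |·|²/2.

Let z ∈ Z(v), with associated a, b, ν. Since $\partial_Cv\subset\partial v_1-\partial v_2$, the set ∂G(z) is not a singleton. Choose a point ζ(z) in its relative interior that has at least one rational coordinate.

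Take another point z′ ∈ Z(v), and put w = z′ − z. The affine function
$$\beta(P)=G(z')-G(z)-P\cdot w$$
is nonnegative on ∂G(z). There is N = N(z) such that ζ(z) − (P − ζ(z))/N ∈ ∂G(z) for all P ∈ ∂G(z). It follows that β ≤ (N+1)β(ζ(z)) on ∂G(z).

For $p_i\in\partial v_i(z)$, the subgradient inequalities give
$$|v(z')-v(z)-(p_1-p_2)\cdot w|\le\beta(p_1+p_2+z).$$
Apply this with p₁ − p₂ = aν and with p₁ − p₂ = bν, and eliminate ν·w. We obtain
$$|v(z')-v(z)|\le\frac{a+b}{b-a}\,(N+1)\,\beta(\zeta(z)).$$

Convexity gives β(ζ(z)) ≤ (ζ(z′) − ζ(z))·w, and strong convexity gives |w| ≤ |ζ(z′) − ζ(z)|. So ζ is injective and
$$|v(z')-v(z)|\le C(z)\,|\zeta(z')-\zeta(z)|^2 .$$
Split Z(v) into countably many sets on each of which C(z) is bounded and ζ(z) lies in a fixed hyperplane. Lemma 4.1, with d = n−1, applies to $v\circ\zeta^{-1}$ on each piece.

(ii) Up to an $\mathcal H^1$-null set, whose image under v is null, the singular set of v is covered by countably many Lipschitz curves γ [1]. Suppose that γ(τ) ∈ Z(v) and that γ and v∘γ are differentiable at τ. Then (v∘γ)′(τ) = p·γ′(τ) for every $p\in D^+v(\gamma(\tau))$. Taking p = aν and p = bν shows that this derivative is zero.

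So the Lipschitz function v∘γ has zero derivative a.e. on $\gamma^{-1}(Z(v))$. It therefore maps this set to a null set. □

For an arbitrary modulus of semiconcavity, v itself provides no second order information. We recover it from optimality, through the next two lemmas.

**Lemma 4.3.** *Let n ≥ 2 and let v be semiconcave on ℝⁿ. Let Z₀ be the set of points where v is not differentiable and which minimize v on some closed ball of positive radius. Then $\mathcal H^{(n-1)/2}(v(Z_0))=0$.*

*Proof.* Let z ∈ Z₀. After shrinking the ball, we may write it as $\overline B(z+\rho\nu,\rho)$ with |ν| = 1. By (2.1), p·w ≥ 0 whenever $p\in D^+v(z)$ and ν·w > 0. Hence
$$D^+v(z)=\{\lambda\nu:\ a_0\le\lambda\le b_0\},\qquad 0\le a_0<b_0 .$$
Choose rationals a, b with a₀ < a < b < b₀. By (2.1), for a small rational ρ > 0 we have
$$\begin{aligned}
v&\ge v(z)&&\text{on }\overline B(z+\rho\nu,\rho),\\
v(z+w)&\le v(z)+a|w|&&\text{for }|w|\le\rho,\\
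v(z-h\nu)&\le v(z)-bh&&\text{for }0\le h\le\rho .
\end{aligned}$$
It suffices to treat a set S ⊂ Z₀ on which a, b, ρ are constant and the oscillation of v is less than aρ.

Take z₁, z₂ ∈ S, labelled so that δ = v(z₂) − v(z₁) ≥ 0. Put $o_i=z_i+\rho\nu_i$. We claim that
$$|z_2-o_1|\ge\rho-\delta/b,\qquad |z_1-o_2|\ge\rho+\delta/a.\tag{4.3}$$
For δ/b < h ≤ ρ we have v(z₂ − hν₂) < v(z₁). So z₂ − hν₂ lies outside $\overline B(o_1,\rho)$, which gives the first inequality. If δ = 0, the second follows by exchanging the indices. If δ > 0, then v < v(z₂) on the open ball B(z₁,δ/a). This ball therefore misses $\overline B(o_2,\rho)$, which gives the second inequality.

Put w = z₂ − z₁. Squaring (4.3) yields
$$\nu_1\cdot w\le\frac\delta b+\frac{|w|^2}{2\rho},\qquad \nu_2\cdot w\ge\frac\delta a-\frac{|w|^2}{2\rho}.\tag{4.4}$$
Subtracting, we get (o₂ − o₁)·w ≥ κδ, where κ = ρ(1/a − 1/b) > 0. Set $m_i=(z_i+o_i)/2$ and μ = |m₂ − m₁|. Then
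$$|w|^2+|o_2-o_1|^2+2\kappa\delta\le4\mu^2 .$$
Thus, with constants depending only on a, b and ρ,
$$|w|+|\nu_2-\nu_1|\le C\mu,\qquad \delta\le C\mu^2 .\tag{4.5}$$

By (4.4) and (4.5), |ν₁·w| ≤ Cμ². Also ν₁·(ν₂ − ν₁) = −|ν₂ − ν₁|²/2. Since m₂ − m₁ = w + ρ(ν₂ − ν₁)/2, we get
$$|\nu_1\cdot(m_2-m_1)|\le C\mu^2 .$$

Split S into countably many pieces on each of which Cμ ≤ 1/4 for all pairs, and all the vectors ν lie within 1/4 of a fixed unit vector e. On such a piece, |e·(m₂ − m₁)| ≤ μ/2. So the orthogonal projection Π onto $e^\perp$ satisfies |Πm₂ − Πm₁| ≥ μ/2. By (4.5), v(z) is a function of Πm to which Lemma 4.1 applies with d = n−1. □

Interior sphere properties of attainable sets were established by Cannarsa and Frankowska [5]. We prove the version needed under our hypotheses.

**Lemma 4.4.** *Assume (A2) and (A4). If a trajectory y on [t,T], t < T, has a nonzero dual arc p, then y(T) belongs to a closed ball of positive radius contained in $\mathcal A(t,y(t))$.*

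*Proof.* Put ν = p/|p|. By (3.1), $\nu'=H_x-(H_x\cdot\nu)\nu$, where $H_x$ is evaluated at (y,ν).

Let R be given by (A4) on a neighbourhood of the trajectory. The point $-H_p(z,\nu)$ minimizes the scalar product with ν on F(z). It lies in a ball of radius R contained in F(z), and the centre of that ball must be $-H_p(z,\nu)+R\nu$. Hence
$$-H_p(z,\nu)+R(\nu+\xi)\in F(z)\qquad\text{for }|\xi|\le1.\tag{4.6}$$

Fix τ < T close to T, and put r(s) = R(s−τ)/2. On ]τ,T], write z = y + rw with w = ν + ξ, and consider the equation
$$z'=-H_p(z,\nu)+Rw.$$
In terms of ξ it reads
$$r\xi'=-\Delta+\tfrac R2\,w-r\nu',\qquad \Delta=H_p(z,\nu)-H_p(y,\nu).$$
The right-hand side is continuous in s and locally Lipschitz in ξ.

Suppose |ξ| = 1. Then ξ·w = ν·w = |w|²/2. By Euler's identity and (A2),
$$-\xi\cdot\Delta=H(z,\nu)-H(y,\nu)-w\cdot\Delta=r\,H_x\cdot w+O(r|w|^2).$$
Moreover, $\xi\cdot\nu'=w\cdot\nu'=H_x\cdot w+O(|w|^2)$. The first order terms cancel, and
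$$r\,\xi\cdot\xi'=\big(R/4+O(r)\big)|w|^2\ge0$$
if τ is close enough to T.

By Nagumo's theorem, the ball |ξ| ≤ 1 is invariant backward in time. So any solution with |ξ(T)| ≤ 1 exists on ]τ,T], satisfies z′ ∈ F(z) by (4.6), and has z(s) → y(τ) as s ↓ τ. By Filippov's lemma, z is a trajectory from (τ,y(τ)). Therefore
$$\overline B\big(y(T)+r(T)\nu(T),\,r(T)\big)\subset\mathcal A(t,y(t)).\qquad\square$$

We can now prove the main estimate.

**Theorem 4.5.** *Assume (A1) and (A3), and let n ≥ 2. Then $\mathcal H^{(n-1)/2}(E)=0$ in each of the following cases:*

(a) *g is semiconcave with a linear modulus;*

(b) *g is DC, and (A2) holds;*

(c) *g is semiconcave, and (A2) and (A4) hold.*

*In these cases, for n = 2, 3 and almost every c ∈ ℝ, the function V is strictly differentiable at all interior points of all optimal trajectories of cost c. For n = 2, this last conclusion holds for every semiconcave g, without (A2) or (A4).*

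*Proof.* Let g be semiconcave and let c ∈ E. Choose an optimal y on [t,T] of cost c, and s ∈ ]t,T[, such that V is not strictly differentiable at (s,y(s)). By Proposition 2.1(iii) and Theorem 2.4(i), the set $\nabla^+V(s,y(s))$ has more than one element.

Take a rational r ∈ ]t,s[. By Theorem 2.4(iii), the set $\nabla^+V(r,y(r))$ also has more than one element. By Theorem 2.4(ii) and (A3), it lies on a half-line issuing from the origin. Writing $V_r=V(r,\cdot)$, we thus have $y(r)\in Z(V_r)$ and $c=V_r(y(r))$. Hence
$$E\subset\bigcup_{r\in\mathbb Q\cap]0,T[}V_r(Z(V_r)).$$
In case (a) each $V_r$ is DC, and Lemma 4.2(i) applies. For n = 2 and an arbitrary modulus, Lemma 4.2(ii) applies.

Case (b) follows from (4.1) and Lemma 4.2(i).

In case (c), each value in E∖M(g) is the cost of an optimal trajectory y that has a nonzero dual arc and ends in Z(g). In particular, g is not differentiable at y(T). By Lemma 4.4, y(T) minimizes g on a closed ball. Lemma 4.3 concludes the proof. □

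For n ≥ 4, Theorem 4.5 gives no information. The following result holds in every dimension.

**Theorem 4.6.** *Assume (A1)–(A3).*

(a) *If g ∈ C¹, then E is at most countable.*

(b) *If g is locally Lipschitz and semialgebraic, then E is finite.*

(c) *If g is DC, then for almost every ξ ∈ ℝⁿ the problem with final cost $g_\xi(z)=g(z)+\xi\cdot z$ has at most countably many exceptional values.*

*Proof.* (a) The set Z(g) is empty, so E ⊂ M(g) by (4.1).

(b) By the projection formula of [3], ℝⁿ has a finite partition into semialgebraic C¹ manifolds S with the following property. The restriction $g|_S$ is C¹, and for z ∈ S every element of $\partial_Cg(z)$ projects orthogonally on $T_zS$ to the gradient of $g|_S$.

If aν and bν have the same projection and a ≠ b, that projection is zero. So the points of Z(g), like the local minimum points, are critical points of some $g|_S$. A semialgebraic C¹ function has finitely many critical values, and (4.1) applies.

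(c) By (4.1), it suffices to show that $Z(g_\xi)$ is at most countable for a.e. ξ. This is a local question, so let g = g₁ − g₂ with g₁, g₂ convex on ℝⁿ.

We use Lemma 3.2 of Fu, Pokorný and Rataj [14], which refines work of Ewald, Larman and Rogers and of Pavlica and Zajíček. Let $A,B\subset\mathbb R^{n+1}$ be compact and convex. Consider the pairs (α − β, e), where e is a unit outer normal to A at α and to B at β. The lemma states that this set has finite n-dimensional upper Minkowski content. In particular it has finite $\mathcal H^n$ measure.

It follows that, for convex φ and ψ on ℝⁿ, the set
$$W(\varphi,\psi)=\{(z,p-q):\ p\in\partial\varphi(z),\ q\in\partial\psi(z)\}$$
has σ-finite $\mathcal H^n$ measure (see also [21, Cor. 4.15]). To see this, fix k. Let A be the convex hull of the points (p, φ(z) − p·z) with |z| ≤ k and p ∈ ∂φ(z), and define B from ψ in the same way. The vector (z,1) is an outer normal at each of these points. So the part of W(φ,ψ) with |z| ≤ k is a Lipschitz image of a subset of the set in the lemma.

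Now let $z\in Z(g_\xi)$. The convex set Q = ∂g₁(z) − ∂g₂(z) contains α = aν − ξ and β = bν − ξ. With θ = a/(b−a) and any integer j > θ, we have
$$-\xi=(j+1)\alpha-j\Big(\alpha+\frac\theta j(\beta-\alpha)\Big)\in(j+1)Q-jQ .$$
Hence (z,−ξ) belongs to
$$W=\bigcup_{j\ge1}W\big((j+1)g_1+jg_2,\ jg_1+(j+1)g_2\big).$$
This set is independent of ξ and has σ-finite $\mathcal H^n$ measure. By Eilenberg's inequality [12, 2.10.25], almost every fibre of its projection on the second factor is at most countable. □

**Example 4.7.** We show that Theorem 4.5 is sharp, adapting the classical use of sums of Cantor sets in counterexamples to Sard's theorem [15]. Take y′ = u with |u| ≤ 1 in ℝⁿ, n ≥ 2. This system satisfies (A1)–(A4).

For 0 < μ < 1/2, let
$$C_\mu=\Big\{\sum_{j\ge1}\varepsilon_j\mu^j:\ \varepsilon_j\in\{0,1\}\Big\}.$$
Fix 0 < λ < 1/4. The length of each gap of $C_\lambda$ is a fixed multiple of the squared length of the corresponding gap of $C_{\sqrt\lambda}$, and both sets are null. So, for a suitable κ > 0, the function
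$$\psi(r)=\kappa\int_0^r\operatorname{dist}(\tau,C_{\sqrt\lambda})\,d\tau$$
maps $C_{\sqrt\lambda}$ onto $C_\lambda$. Its derivative is Lipschitz and vanishes on $C_{\sqrt\lambda}$. Writing $z=(z',z_n)$, set
$$\varphi(z')=\sum_{i=1}^{n-1}2^{i-1}\psi(z_i),\qquad g(z)=\varphi(z')+\min\{z_n,2z_n\}.$$
Then g is semiconcave with a linear modulus, so all three cases of Theorem 4.5 apply.

Let ℓ be a Lipschitz constant of Dφ, let ρ = min{T, 1/ℓ}, and take $z'\in(C_{\sqrt\lambda})^{n-1}$. Every $w\in\overline B((z',\rho),\rho)$ satisfies $w_n\ge|w'-z'|^2/(2\rho)$. Since Dφ(z′) = 0, we get
$$g(w)\ge\varphi(z')-\tfrac\ell2|w'-z'|^2+w_n\ge g(z',0).$$
Hence y(s) = (z′, T−s) is optimal on [T−ρ,T]. The function g is not differentiable at y(T). By Theorem 2.4, V is not differentiable at any interior point of y. Therefore
$$E\supset\Big\{\sum_{j\ge1}d_j\lambda^j:\ d_j\in\{0,1,\dots,2^{n-1}-1\}\Big\}.$$

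For n = 2, 3, this self-similar set has Hausdorff dimension (n−1) log 2 / log(1/λ). This tends to (n−1)/2 as λ ↑ 1/4, so the exponent cannot be lowered. For n ≥ 4 and λ = 1/8, the set contains [0,1].

## 5. Optimality conditions

For g ∈ C¹, the correspondence between optimal trajectories and reachable gradients is described in [19, Th. 4.1]. We extend it to locally Lipschitz costs. The excluded set of values is the right-hand side of (4.1), which was estimated in Lemma 4.2 and in the proof of Theorem 4.6.

**Theorem 5.1.** *Assume (A1)–(A3), and let g be locally Lipschitz. Let 0 < t < T and V(t,x) ∉ M(g) ∪ g(Z(g)). Then*
$$D^*V(t,x)=\{(H(x,p_y(t)),\,p_y(t)):\ y\text{ is optimal for }(t,x)\},$$
*and each nonzero element comes from exactly one optimal trajectory. If moreover $0\notin D^*V(t,x)$, then V is strictly differentiable at (t,x) if and only if the optimal trajectory for (t,x) is unique.*

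*Proof.* The function V is locally Lipschitz, and Theorem 3.5 applies to every optimal y for (t,x). Letting s ↓ t in the formula for DV(s,y(s)) gives one inclusion.

Conversely, $D^*V(t,x)\subset\partial V(t,x)$. By Lemma 3.2, each of its elements has the form (H(x,p(t)),p(t)), where p is a dual arc of an optimal y and p(T) ∈ ∂g(y(T)). By Theorem 3.5, $p=p_y$.

If $p_y(t)\ne0$, this vector determines y by Lemma 3.1. The last assertion follows because, by Proposition 2.1(ii), V is strictly differentiable at (t,x) exactly when $D^*V(t,x)$ is a singleton. □
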